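# Convex and Uniformly Stable Recovery of Locally Incoherent Audio Sources from One Mixture and Their Gaussian-Window Spectrograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-microphone separation methods such as nonnegative matrix factorization (NMF) estimate the amplitude spectrogram of each source and leave its phase undetermined. Recovering a signal from its spectrogram alone is nonconvex and severely ill-posed. We show that, for the Gaussian window, the mixture can remove both difficulties. We study the convex problem that asks for signals that sum to the mixture and whose spectrograms lie below given estimates. From unsampled spectrograms it recovers any number of linearly independent sources exactly, even if the estimates exceed the true amplitudes by an arbitrary bounded, varying factor. With additive errors, and on sufficiently fine grids, its accuracy is governed by a local coherence of the sources. When the amplitudes are known only up to a factor larger than one, a family of sources is stably determined if and only if this coherence vanishes uniformly at large scales, and the convex problem then recovers it. When the errors are purely additive, of relative size $\varepsilon$, the reconstruction error is at most a coherence term plus $O(\varepsilon\sqrt{\log\log(1/\varepsilon)})$, and no estimator can improve the second term of this bound. A majorization-minimization algorithm attains the bound, up to constants, in $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ iterations. The constants are not explicit. They depend on the number of sources and on the scale at which coherence is measured, but not on duration, bandwidth or dynamic range.

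**Index Terms.** Audio source separation, phase retrieval, identifiability, convex relaxation, stability, majorization-minimization.

## I. Introduction

The goal of single-channel source separation is to recover $K$ waveforms from their sum. Most methods have two stages. The first estimates the amplitude of the short-time Fourier transform (STFT) of each source. The second attaches phases to these amplitudes and returns to the time domain.

Leplat, Gillis and Ang [1] gave an identifiability result for the first stage, based on minimum-volume NMF. Robustness to noise has since been proved for a related minimum-volume model [2]. For the second stage, the authors of [1] point out the difficulty of the problem and reuse the phase of the mixture. That phase is generally wrong wherever sources overlap, so identifying the amplitudes does not yet identify the sounds. This paper gives recovery guarantees for the second stage.

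### A. Mixing assumptions

The sources $s=(s_1,\dots,s_K)$ are real or complex signals in $L^2(\mathbb R)$, and $\|s\|^2=\sum_k\|s_k\|^2$. Norms of other $K$-tuples are defined in the same way. With the window $w(u)=2^{1/4}e^{-\pi u^2}$, the STFT is
$$\mathcal Sg(t,\omega)=\int g(u)\,w(u-t)\,e^{-2\pi i\omega u}\,du .$$
We write $S_k=\mathcal Ss_k$ and $G=\mathcal Sg$, identify $(t,\omega)$ with $z=t-i\omega$, and denote the closed disc by $B(z,r)$. We use four standard facts [3, Ch. 3].

- **(F1)** $\mathcal S$ is an isometry, and $G(z)=e^{-\pi it\omega}e^{-\pi|z|^2/2}F(z)$, where the Bargmann transform $F(z)=2^{1/4}\int g(u)e^{2\pi uz-\pi u^2-\pi z^2/2}du$ is entire. Every entire $F$ for which this $G$ is square integrable occurs.
- **(F2)** A time-frequency shift translates $G$ and multiplies it by a unimodular function that does not depend on $g$. Any point can therefore be moved to the origin.
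- **(F3)** $|G(z)|\le2\|G\|_{L^2(B(z,1))}$, by (F2) and the mean value inequality.
- **(F4)** The projection $\mathcal S\mathcal S^*$ has an integral kernel of modulus $e^{-\pi|z-\zeta|^2/2}$.

Spectrograms may be sampled. For $0<h\le1/2$, the measure $\mu_h$ gives mass $h^2$ to each point of $h\mathbb Z^2$. We let $\mu_0$ be Lebesgue measure and $\|\cdot\|_h$ the norm of $L^2(\mu_h)$. Janssen's representation of the frame operator [3, Ch. 7] gives
$$\tfrac12\|g\|^2\le\|\mathcal Sg\|_h^2\le2\|g\|^2,\qquad0\le h\le\tfrac12. \tag{1}$$

The data are a recording $x\in L^2(\mathbb R)$ and nonnegative amplitude estimates $V_1,\dots,V_K\in L^2(\mu_h)$.

**Definition 1.** Let $\Gamma\ge1$ and $\varepsilon\ge0$. The data are *$(\Gamma,\varepsilon)$-accurate* for $s$ if
$$\Big\|x-\sum_ks_k\Big\|\le\varepsilon\quad\text{and}\quad\sum_k\Big\|\operatorname{dist}\big(V_k,\,[\,|S_k|,\Gamma|S_k|\,]\big)\Big\|_h^2\le\varepsilon^2 .$$

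Thus $\Gamma$ measures multiplicative errors and $\varepsilon$ additive ones. An estimate that is within a factor $\gamma$ of $|S_k|$ in either direction fits the definition with $\Gamma=\gamma^2$, once it is multiplied by $\gamma$. We do not assume that the sources are sparse or that their amplitudes add.

### B. Phase recovery for audio source separation

Multiple input spectrogram inversion (MISI) [4] alternately imposes the estimated amplitudes and the mixing constraint. Other approaches include consistent Wiener filtering [5], sinusoidal phase models [6] and Bregman divergences [7]. For several microphones, a semidefinite relaxation acting on each time-frequency bin is proposed in [8]. We are not aware of a guarantee of stable recovery for overlapping sources and one microphone.

Much more is known when there is no mixture. Recovering $g$ from $|\mathcal Sg|$ is severely ill-posed [9], because changing the sign of one of two distant components hardly changes the amplitude. Stability can be restored by allowing a separate phase on each component [10]. It can also be quantified by a Cheeger constant of the whole spectrogram [11], which degenerates when the signal contains long pauses. On a lattice, even uniqueness can fail [12]. These results do not give bounds on the waveforms that are uniform over long recordings.

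### C. Contribution and outline of the paper

In Section II we introduce a convex model for the second stage and prove three results for the Gaussian window.

1. For $h=0$ and $\varepsilon=0$, the model recovers linearly independent sources exactly, for every $\Gamma$ (Theorem 1).
2. With noise and on fine grids, its error is controlled by a local coherence of the sources, with constants that do not depend on the sources. For $\Gamma>1$, local coherence is the only obstruction to stable recovery (Theorem 2 and Corollary 1).
3. For $\Gamma=1$, the noise enters the error bound through $\varepsilon\sqrt{\log\log(1/\varepsilon)}$, and this order is optimal. A redundancy $h^{-2}$ polylogarithmic in $1/\varepsilon$ suffices (Theorem 3).

In Section III we show that a variant of MISI reaches this accuracy in a number of iterations independent of the length of the recording. In Section IV we bound the coherence for three classes of sources, including Gaussian sources with smoothly varying NMF variances. The longer proofs are in the Appendix.

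## II. A convex model for phase recovery

### A. Geometry and the model

The constraint $|G_k(z)|=V_k(z)$ confines a complex number to a circle. We replace the circle by the disc that it bounds:
$$\min_{g_1,\dots,g_K}\ J(g)=\sum_k\big\|(|G_k|-V_k)_+\big\|_h^2\quad\text{such that}\quad\sum_kg_k=x. \tag{2}$$
The same relaxation underlies PhaseMax [13], [14], which needs an anchor vector and is analyzed for random measurements. Here the measurements are deterministic and no anchor is used.

The function $J$ is convex and continuous, and it is coercive by (1). Hence (2) has optimal solutions, and $\hat s$ denotes any of them. For $(\Gamma,\varepsilon)$-accurate data, the point $s^\circ_k=s_k+(x-\sum_js_j)/K$ is feasible, and (1) gives
$$\|s^\circ-s\|\le\varepsilon,\qquad J(\hat s)\le J(s^\circ)\le9\varepsilon^2. \tag{3}$$

**Theorem 1.** *Let $h=0$, let the nonzero sources be linearly independent, and let the data be $(\Gamma,0)$-accurate for some $\Gamma\ge1$. Then $s$ is the unique optimal solution of (2).*

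*Proof.* By (3) and continuity, $|\mathcal S\hat s_k|\le\Gamma|S_k|$ everywhere. If $s_k=0$, then $\hat s_k=0$. Otherwise the quotient of the two Bargmann transforms extends to a bounded entire function, so $\hat s_k=c_ks_k$ by Liouville's theorem. The mixing constraint gives $\sum_k(c_k-1)s_k=0$, hence $c_k=1$. ∎

### B. Local coherence and identifiability in the presence of noise

With noise, $c_k$ can drift slowly over the time-frequency plane. The mixture stops this drift wherever the sources are linearly independent on a disc. The following quantity measures the part of the sources for which this fails.

**Definition 2.** For $R\ge1$, let
$$D_R(z)=\max_{c\in\mathbb C^K,\ |c_k|\le1}\ \Big[\Big(\sum_k|c_kS_k(z)|^2\Big)^{1/2}-R\,\Big\|\sum_kc_kS_k\Big\|_{L^2(B(z,R))}\Big].$$
The *local coherence* at scale $R$ is $\operatorname{coh}_R(s)=\|D_R\|_0$.

We have $D_R\ge0$. It is positive at $z$ only if some combination of the sources nearly cancels on the whole disc $B(z,R)$. The coherence is at most $\|s\|$ and is nonincreasing in $R$. For linearly independent sources it tends to zero, by dominated convergence.

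**Theorem 2.** *(a) Given $K$, $R\ge1$, $\Gamma\ge1$ and $\eta>0$, there are $C,h_0>0$, depending only on these four numbers, with the following property. For $h\le h_0$, all sources $s$, all $(\Gamma,\varepsilon)$-accurate data and every feasible $g$,*
$$\|g-s\|\le(\Gamma+1)\operatorname{coh}_R(s)+\eta\|s\|+C\big(\varepsilon+\sqrt{J(g)}\big). \tag{4}$$

*(b) There is an absolute constant $C_0$ with the following property. Let $h=0$, $\Gamma>1$ and $R\ge2$. For every $s$ there are sources $s'$ with the same sum, and data that are $(\Gamma,C_0\Gamma R^{-1/2}\|s\|)$-accurate for both, such that*
$$\|s'-s\|\ge(1-\Gamma^{-1/2})\Big(\frac{\operatorname{coh}_R(s)}{\sqrt K}-\frac{C_0\|s\|}{\sqrt R}\Big).$$

*Proof.* See Appendices A and B. ∎

**Corollary 1.** *Let $\Gamma>1$, and let $\mathcal F$ be any family of $K$-tuples with $\|s\|=1$. The following are equivalent.*

1. *$\sup_{s\in\mathcal F}\operatorname{coh}_R(s)\to0$ as $R\to\infty$.*
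2. *The convex model recovers $\mathcal F$ stably: for every $\delta>0$ there are $\varepsilon,h_0>0$ such that, for $h\le h_0$ and data that are $(\Gamma,\varepsilon)$-accurate for $s\in\mathcal F$, every feasible $g$ with $J(g)\le9\varepsilon^2$ satisfies $\|g-s\|\le\delta$.*
3. *The data determine $\mathcal F$ stably: for every $\delta>0$ there is $\varepsilon>0$ such that, for $h=0$, no data are $(\Gamma,\varepsilon)$-accurate both for some $s\in\mathcal F$ and for a tuple $s'$ with $\|s'-s\|>\delta$.*

*Proof.* For 1 ⇒ 2, choose $R$, then $\eta$, then $\varepsilon$ in (4). For 2 ⇒ 3, apply (3) to $s'$. This gives a feasible $g$ within $\varepsilon$ of $s'$ with $J(g)\le9\varepsilon^2$, and $\varepsilon$ may be decreased freely. Finally, 3 ⇒ 1 follows from Theorem 2(b) as $R\to\infty$. ∎

**Remark 1.** A bounded multiplicative error forces $V_k$ to vanish where $S_k$ does. An estimate that smooths over these zeros pays for it in $\varepsilon$. Our results concern the second stage, and we do not claim that a particular first stage makes $\varepsilon$ small.

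### C. The optimal rate for additive errors

Theorem 2 gives no rate, because $C$ depends on $\eta$. For $\Gamma=1$, the true coefficients lie on the boundaries of the discs. This yields a much stronger estimate.

**Theorem 3.** *(a) Given $K$ and $R\ge1$, there is $C=C(K,R)\ge2$ with the following property. For $d\ge2$, $0\le h\le1/(Cd\log d)$, all sources $s$, all $(1,\varepsilon)$-accurate data and every feasible $g$,*
$$\|g-s\|\le6\operatorname{coh}_R(s)+C\sqrt{\log d}\,\big(\varepsilon+\sqrt{J(g)}\big)+Ce^{-d}\|s\|. \tag{5}$$
*In particular, if $0<\varepsilon\le e^{-2}\|s\|$ and $h$ satisfies the above bound with $d=\log(\|s\|/\varepsilon)$, then*
$$\|\hat s-s\|\le6\operatorname{coh}_R(s)+6C\,\varepsilon\sqrt{\log\log(\|s\|/\varepsilon)}. \tag{6}$$

*(b) There are absolute constants $R_0,c>0$ with the following property. Let $K=2$, $h=0$ and $R\ge R_0$. For every estimator there are sources $s$ and $(1,\varepsilon)$-accurate data, with $\varepsilon/\|s\|$ arbitrarily small, on which its error is at least*
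$$6\operatorname{coh}_R(s)+c\,\varepsilon\sqrt{\log\log(\|s\|/\varepsilon)}.$$

*Proof.* See Appendices C, D and E. ∎

No Cheeger constant and no lower bound on the spectrograms appears in (6). The error is measured on the waveforms themselves, with no phase factor left free.

## III. Algorithm for the convex model

We use majorization-minimization. Let $\operatorname{clip}_k(G)=G\min(1,V_k/|G|)$, with value $0$ where $G=0$. This is the pointwise projection onto the discs. Let $\mathcal S_h^*$ be the adjoint of $\mathcal S:L^2(\mathbb R)\to L^2(\mu_h)$. At the current iterate $\tilde g$, put
$$p_k=\mathcal S_h^*\big(\tilde G_k-\operatorname{clip}_k\tilde G_k\big),$$
so that $2p$ is the gradient of $J$. Expanding the right side of $J(g)\le\sum_k\|G_k-\operatorname{clip}_k\tilde G_k\|_h^2$ and using (1), we obtain the auxiliary function
$$J(g)\le\bar J(g|\tilde g)=J(\tilde g)+2\operatorname{Re}\langle p,g-\tilde g\rangle+2\|g-\tilde g\|^2 .$$
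Minimizing it under the mixing constraint gives the following method.

> **Algorithm 1 (clipped MISI).** Start from any feasible $g$, for example $g_k=x/K$. Repeat:
>
> 1. $y_k\leftarrow g_k-\frac12\mathcal S_h^*\big(\mathcal Sg_k-\operatorname{clip}_k\mathcal Sg_k\big)$ for all $k$.
> 2. $g_k\leftarrow y_k+\frac1K\big(x-\sum_jy_j\big)$ for all $k$.

An iteration uses $K$ transforms and $K$ adjoint transforms. Apart from the damping factor, the essential difference from MISI is that amplitudes below the estimate are left alone.

**Theorem 4.** *Under the assumptions of (5), let $m=\lceil8C^2\log d\rceil$. For $i\ge m$, the iterates of Algorithm 1 satisfy*
$$\|g^{(i)}-s\|\le2^{-\lfloor i/m\rfloor}\|g^{(0)}-s\|+12\operatorname{coh}_R(s)+10C\sqrt{\log d}\;\varepsilon+2Ce^{-d}\|s\|.$$

*Proof.* We start with the usual argument for projected gradient methods [15]. Since $g^{(i+1)}$ minimizes a quadratic on an affine space containing $s^\circ$, and $J$ is convex,
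$$\begin{aligned}J(g^{(i+1)})&\le\bar J(s^\circ|g^{(i)})-2\|s^\circ-g^{(i+1)}\|^2\\&\le J(s^\circ)+2\|s^\circ-g^{(i)}\|^2-2\|s^\circ-g^{(i+1)}\|^2 .\end{aligned}$$
The objective is nonincreasing along the iterates. Summing and using (3) gives
$$J(g^{(i+j)})\le9\varepsilon^2+\tfrac2j\|g^{(i)}-s^\circ\|^2. \tag{7}$$
Put $A=C\sqrt{\log d}\ge1$. For $j\ge m$ we obtain $\sqrt{J(g^{(i+j)})}\le4\varepsilon+\|g^{(i)}-s\|/(2A)$. By (5),
$$\|g^{(i+j)}-s\|\le\tfrac12\|g^{(i)}-s\|+6\operatorname{coh}_R(s)+5A\varepsilon+Ce^{-d}\|s\|.$$
Iterating this inequality proves the claim. ∎

Take $d=\log(\|s\|/\varepsilon)$ and $g^{(0)}_k=x/K$. The accuracy (6) is then reached, up to absolute factors, after $O(d\log d)$ iterations. For $\Gamma>1$, combining (4) and (7) also gives an iteration count that does not depend on the length of the recording.

## IV. Examples

We bound the coherence analytically in three situations. No numerical experiments are reported.

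**a) Nearly disjoint sources.** Time-frequency masking assumes that one source dominates at each point [16]. Isolating the dominant term gives, for $|c_k|\le1$,
$$\Big(\sum_k|c_kS_k|^2\Big)^{1/2}\le\Big|\sum_kc_kS_k\Big|+2\Big(\sum_k|S_k|-\max_k|S_k|\Big).$$
By (F3), for $R\ge2$,
$$D_R\le2\Big(\sum_k|S_k|-\max_k|S_k|\Big). \tag{8}$$
Small overlap therefore implies small coherence. In the next two examples the overlap can be large.

**b) A repeated chord.** Fix distinct real frequencies $\nu_1,\dots,\nu_K$, which may be much closer than the resolution of the window. For any finite set of onsets $t_m$ and any amplitudes $a_m,b_k$, let
$$s_k(u)=b_k\sum_ma_m\,e^{-\pi(u-t_m)^2}e^{2\pi i\nu_k(u-t_m/2)} .$$
Then $\operatorname{coh}_R(s)=0$ for some $R$ that depends only on the frequencies.

Indeed, (F1) gives $S_k(z)=b_k'e^{i\pi\nu_kz}S_0(z)$, where $S_0$ is the STFT of $\sum_ma_me^{-\pi(u-t_m)^2}$. Hence
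$$\sum_kc_kS_k(z+\zeta)=S_0(z+\zeta)\,p(\zeta),\qquad p(\zeta)=\sum_k\gamma_ke^{i\pi\nu_k\zeta},$$
with $|\gamma_kS_0(z)|=|c_kS_k(z)|$. By compactness of the unit sphere of $\mathbb C^K$, there is $\theta=\theta(\nu)>0$ such that $|p|\ge\theta\|\gamma\|$ on some circle $|\zeta|=r\in[\frac12,1]$. By (F2) and the maximum principle, this circle contains a point where $|S_0(z+\zeta)|\ge e^{-\pi/2}|S_0(z)|$. Applying (F3) at that point gives $D_R(z)=0$ for $R\ge\max(2,2e^{\pi/2}/\theta)$.

Thus (6) holds with no coherence term, uniformly in the number of chords and the pauses between them. Without the mixture, these signals exhibit the instability of [9].

**c) Gaussian sources with NMF variances.** Let $w_\lambda$ be the time-frequency shift of $w$ to $\lambda\in\frac12\mathbb Z^2$, and let
$$s_k=\sum_\lambda\sigma_k(\lambda)\,\xi_{k\lambda}\,w_\lambda,\qquad\sum_\lambda\sigma_k(\lambda)^2<\infty,$$
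where the $\xi_{k\lambda}$ are independent standard complex Gaussians. For $\sigma_k^2(t,\omega)=W_k(\omega)H_k(t)$, this is the synthesis model of Févotte and Kowalski [17].

**Corollary 2.** *Assume that every $\sigma_k$ is positive and every $\log\sigma_k$ is $\Lambda$-Lipschitz. Then*
$$\mathbb E\operatorname{coh}_R(s)^2\le C(K,\Lambda)\,R^{-1/2}\,\mathbb E\|s\|^2 .$$
*Consequently, for every $\delta>0$ and $\Gamma\ge1$ there are $C',h_0>0$, depending only on $K,\Lambda,\Gamma,\delta$, such that $(\Gamma,\varepsilon)$-accurate data with $h\le h_0$ give*
$$\mathbb E\|\hat s-s\|^2\le\delta\,\mathbb E\|s\|^2+C'\,\mathbb E\varepsilon^2 .$$

*Proof.* Constants here depend on $K$ and $\Lambda$. Fix $z$, let $\lambda_0$ be a nearest lattice point, and put $\bar\sigma_k=\sigma_k(\lambda_0)$. The variable $S_k(z)$ is Gaussian with variance at most $C\bar\sigma_k^2$. Let $\rho_k$ be the distance in $L^2(B(z,1))$ from $S_k$ to the span of the other $S_j$.

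The STFTs of the $K$ atoms at $\lambda_0+j/2$, $0\le j<K$, are linearly independent on $B(z,1)$. By (F2) and compactness, their Gram matrix is bounded below uniformly in $z$. Given any subspace of dimension less than $K$, one of them is therefore at distance at least $c>0$ from it. Condition on the other sources, select such an atom, and condition on the remaining coefficients of $s_k$. The coefficient of the selected atom has a bounded density, so $\mathbb P(\rho_k<\tau\bar\sigma_k)\le C\tau^2$ for all $\tau>0$.

Outside an event of probability $C\tau^2$, we thus have $\rho_k\ge\tau\bar\sigma_k$ and $|S_k(z)|\le\bar\sigma_k/\tau$ for all $k$. In that case
$$|c_kS_k(z)|\le\tau^{-2}\Big\|\sum_jc_jS_j\Big\|_{L^2(B(z,1))}.$$
Taking $\tau^2=\sqrt K/R$ gives $\mathbb P(D_R(z)>0)\le C/R$. By the Cauchy–Schwarz inequality, $\mathbb ED_R(z)^2\le CR^{-1/2}\sum_k\bar\sigma_k^2$. Integration in $z$ proves the first claim. The second follows from (3) and (4). ∎

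The variance profiles may all be equal. In that case the sources overlap everywhere, and they are still recovered.

## V. Conclusion and Perspectives

For the Gaussian window, the passage from amplitude estimates to waveforms can be made by convex optimization once the mixture is used. Its stability depends on the local linear independence of the sources, and not on the connectivity of their spectrograms. We have characterized the families that are stably determined under multiplicative errors, found the optimal noise term under additive errors, and given an algorithm that attains it.

Several questions remain open:

- Do these results hold for the Hamming window with 50% overlap used in [1]? Our proofs need analyticity and a sufficiently fine grid.
- How do the constants, which we obtain by compactness, grow with $K$ and $R$?
- For which overlapping sources can a blind first stage be proved to deliver $(\Gamma,\varepsilon)$-accurate data with small $\varepsilon$?

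## Appendix

### A. Proof of Theorem 2(a)

Define the local norms
$$M_z^h(\Phi)^2=\int|\Phi(\zeta)|^2e^{-|\zeta-z|}\,d\mu_h(\zeta),\qquad M_z=M_z^0 .$$
Fubini's theorem and (F3) give, for any function $\Phi$ and any STFT $G$,
$$\int M_z^h(\Phi)^2\,d\mu_0(z)=2\pi\|\Phi\|_h^2,\qquad\sup_{B(z,r)}|G|\le C_rM_z(G). \tag{9}$$
For feasible $g$, put $E_k=G_k-S_k$ and $\Delta_k=(|G_k|-\Gamma|S_k|)_+$. Definition 1 gives
$$\Big\|\sum_kE_k\Big\|_0\le\varepsilon,\qquad\|\Delta\|_h\le\varepsilon+\sqrt{J(g)}. \tag{10}$$

The first lemma uses the mixture to pass from local to global estimates.

**Lemma 1.** *Let $a>0$ and $r_1,\dots,r_K\in L^2(\mu_0)$. Suppose that for all $z$ and $k$ there is $c_k$ with $|c_k|\le a$ and $\sup_{B(z,R)}|E_k-c_kS_k|\le r_k(z)$. Then*
$$\|g-s\|\le a\operatorname{coh}_R(s)+2R^2\varepsilon+3R^2\sqrt K\,\|r\|_0 .$$

*Proof.* Write $|\cdot|$ for the Euclidean norm over $k$. By Definition 2,
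$$\begin{aligned}|E(z)|&\le|r(z)|+aD_R(z)+R\Big\|\sum_kc_kS_k\Big\|_{L^2(B(z,R))}\\&\le(1+\sqrt{\pi K}R^2)|r(z)|+aD_R(z)+R\Big\|\sum_kE_k\Big\|_{L^2(B(z,R))}.\end{aligned}$$
Take the $L^2$ norm in $z$. By Fubini's theorem and (10), the last term contributes at most $\sqrt\pi R^2\varepsilon$. ∎

The second lemma concerns one source. Its proof uses limits of translates, a method that goes back to Beurling; see [18] for its use with the Bargmann transform.

**Lemma 2.** *Given $R$, $\Gamma$ and $\eta>0$, there are $C,h_0>0$ with the following property. For $h\le h_0$, any two STFTs $S,G$ and any $z$, there is $c$ with $|c|\le\Gamma$ and*
$$\sup_{B(z,R)}|G-cS|\le\eta\big(M_z(S)+M_z(G)\big)+C\,M_z^h\big((|G|-\Gamma|S|)_+\big).$$

*Proof.* Otherwise there is a counterexample $S_j,G_j,z_j,h_j$ with $C=j$ and $h_j\le1/j$ for every $j\ge2$. Move $z_j$ to the origin, which translates the grid, and normalize $M_0(S_j)+M_0(G_j)=1$. The failure of the inequality for $c=0$, together with (9), shows that the sampled local norm of $(|G_j|-\Gamma|S_j|)_+$ tends to zero.

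By (9) and Montel's theorem, the Bargmann transforms converge locally uniformly along a subsequence. Let $S,G$ be the corresponding limits of $S_j,G_j$. Convergence of Riemann sums gives $|G|\le\Gamma|S|$ everywhere. By Liouville's theorem, $G=cS$ with $|c|\le\Gamma$, where we take $c=0$ if $S=0$. Hence $\sup_{B(0,R)}|G_j-cS_j|\to0$, although this quantity exceeds $\eta$. ∎

Apply Lemma 2 to each pair $S_k,G_k$ with a parameter $\eta'$. Since $G_k-cS_k=E_k-(c-1)S_k$, Lemma 1 applies with $a=\Gamma+1$. By (9),
$$\|r\|_0\le\sqrt{2\pi}\,\big(\eta'(\|s\|+\|g\|)+C\|\Delta\|_h\big).$$
Moreover $\|g\|\le2\Gamma\|s\|+\sqrt2\|\Delta\|_h$ by (1). Choosing $\eta'$ small and using (10) proves (4). ∎

### B. Proof of Theorem 2(b)

We multiply the STFTs by functions that are constant on large squares. A related use of slowly varying phases appears in [19]. Constants in this proof are absolute.

Tile the plane by squares $Q$ of side $R/2$. Write $z\not\sim\zeta$ if $z$ and $\zeta$ lie in different squares. For a uniformly random offset, this has probability at most $4|z-\zeta|/R$. We can therefore fix an offset with
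$$\iint_{z\not\sim\zeta}e^{-\pi|z-\zeta|^2/2}|S(\zeta)|^2\,d\mu_0(z)\,d\mu_0(\zeta)\le\frac{C\|s\|^2}R, \tag{11}$$
where $|S|^2=\sum_k|S_k|^2$. For each square, consider the compact set
$$\mathcal C_Q=\Big\{c:\ |c_k|\le1,\ \ \Big\|\sum_kc_kS_k\Big\|_{L^2(Q)}\le\frac1R\sup_Q|S|\Big\}.$$
Let $c^Q$ maximize $\sum_k\int_Q|c_kS_k|^2$ over $\mathcal C_Q$, and put $Y_k=c_k^QS_k$ on $Q$. We need three properties of $Y$.

First, if $z\in Q$ and $D_R(z)>0$, then a maximizer in Definition 2 belongs to $\mathcal C_Q$, because $Q\subset B(z,R)$. Thus
$$\int_QD_R^2\le\sum_k\max_{c\in\mathcal C_Q}\int_Q|c_kS_k|^2\le K\sum_k\int_Q|Y_k|^2 .$$
It follows that $\|Y\|_0\ge\operatorname{coh}_R(s)/\sqrt K$.

Second, (F3) gives $\sum_Q\sup_Q|S|^2\le C\|s\|^2$. Hence $\|\sum_kY_k\|_0\le C\|s\|/R$.

Third, since $\mathcal S\mathcal S^*S_k=S_k$, (F4) gives
$$|(Y_k-\mathcal S\mathcal S^*Y_k)(z)|\le2\int_{\zeta\not\sim z}e^{-\pi|z-\zeta|^2/2}|S_k(\zeta)|\,d\mu_0(\zeta).$$
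By the Cauchy–Schwarz inequality and (11), $\|Y-\mathcal S\mathcal S^*Y\|_0\le CR^{-1/2}\|s\|$.

Now let $y_k=\mathcal S^*(Y_k-\frac1K\sum_jY_j)$. Then $\sum_ky_k=0$ and $\|\mathcal Sy-Y\|_0\le C_0R^{-1/2}\|s\|$. Put
$$\theta=1-\Gamma^{-1/2},\qquad s'=s+\theta y,\qquad x=\sum_ks_k,\qquad V_k=\sqrt\Gamma\,|S_k|.$$
These data are $(\Gamma,0)$-accurate for $s$. Since $|Y_k|\le|S_k|$ and $1+\theta\le\sqrt\Gamma$,
$$|S_k+\theta Y_k|\le V_k\le\Gamma|S_k+\theta Y_k| .$$
The data are therefore $(\Gamma,\Gamma\|\mathcal Sy-Y\|_0)$-accurate for $s'$. Finally, $\|s'-s\|\ge\theta(\|Y\|_0-\|\mathcal Sy-Y\|_0)$. ∎

### C. The phase of an analytic function

The continuous case of the next lemma is a form of the area estimate of Nazarov, Polterovich and Sodin [20]; see also [21]. We give a proof by their length-area method and add the sampled case. Constants in this subsection are absolute.

**Lemma 3.** *There is $c_0>0$ with the following property. Let $\beta\ge2$, and let $v\not\equiv0$ be holomorphic near $B(0,1)$, with*
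$$v(0)\in[0,\infty),\qquad\max_{B(0,1)}|v|\le e^\beta\max_{B(0,1/8)}|v| .$$
*Let $\mu$ be a translate of $\mu_h$, where $0\le h\le c_0/(\beta\log\beta)$. Put $\phi=(\operatorname{Re}v/|v|)_+^2$, with $\phi=0$ at the zeros of $v$. Then*
$$\int_{B(0,1)}\phi\,d\mu\ge\frac{c_0}{\log\beta}.$$

*Proof.* Let $\Sigma=\{a\ne0:|\arg a|<\pi/4\}$. We first prove that
$$\operatorname{area}\{z\in B(0,\tfrac12):v(z)\in\Sigma\}\ge c/\log\beta. \tag{12}$$

*Step 1: normalization.* Let $f=v-v(0)$. If $|f|\le v(0)/2$ on $B(0,\frac18)$, then $v\in\Sigma$ there and (12) holds. Otherwise
$$\max_{B(0,1)}|f|\le6e^\beta\max_{B(0,1/8)}|f| .$$
Since $f\in\Sigma$ implies $v\in\Sigma$, it suffices to prove (12) for a positive multiple of $f$.

Let $T(r)$ be the mean of $\log^+|f|$ on $|z|=r$. It is continuous and nondecreasing, and the Poisson formula gives
$$\log^+\max_{B(0,r)}|f|\le\frac{r'+r}{r'-r}\,T(r'),\qquad r<r'. \tag{13}$$
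For $a\ne0$, let $n(r,a)$ count the solutions of $f=a$ in $|z|<r$, with multiplicity, and let $N(r,a)=\int_0^rn(u,a)\,du/u$. By Jensen's formula, $N(r,a)$ is the mean of $\log|1-f/a|$ on $|z|=r$. Hence
$$N(r,a)\le T(r)+\log2\quad(|a|\ge1),\qquad\Big|\frac2\pi\int_{-\pi/4}^{\pi/4}N(r,e^{i\vartheta})\,d\vartheta-T(r)\Big|\le C_1. \tag{14}$$
The second bound holds because the mean of $\log|y-e^{i\vartheta}|$ over this arc differs from $\log^+|y|$ by a bounded function of $y$.

Scale $f$ so that $T(\frac14)=T_0:=4C_1+1$. By (13), $|f|\le e^{3T_0}$ on $B(0,\frac18)$, so $T(\frac12)\le\beta+C$. Put $r_0=\frac14$. Let $r_{j+1}$ be the first radius in $(r_j,\frac12]$ at which $T=2T(r_j)$, or $\frac12$ if there is none. This process ends at $r_m=\frac12$ with $m\le C\log\beta$.

*Step 2: the case $r_1>3/8$.* Here $T(\frac38)\le2T_0$, so $|f|\le C$ on $B(0,\frac5{16})$ by (13). Also $f(0)=0$ and $\max_{B(0,1/4)}|f|\ge1$. Such functions form a compact family of nonconstant functions on $|z|<\frac5{16}$. On this family, the area of $f^{-1}(\Sigma)\cap B(0,\frac14)$ is lower semicontinuous, and it is positive by the open mapping theorem. It is therefore bounded below, and (12) holds.

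*Step 3: the case $r_1\le3/8$.* For $0\le j\le m-2$, let
$$U_j=\{z:\ r_j<|z|<r_{j+1},\ f(z)\in\Sigma,\ |f(z)|>1\},\qquad\ell_j=r_{j+2}-r_{j+1}.$$
For almost all $(r,\vartheta)$, the image of the circle $|z|=r$ winds $n(r,e^{i\vartheta})$ times around $e^{i\vartheta}$. It then meets the ray $\{ue^{i\vartheta}:u>1\}$ at least that many times. The variation of $\arg f$ along an arc is at most the integral of $|f'/f|$. By (14),
$$\int_{U_j}|f'/f|\,d\mu_0\ge\int_{r_j}^{r_{j+1}}\!\!\int_{-\pi/4}^{\pi/4}n(r,e^{i\vartheta})\,d\vartheta\,dr\ge\frac\pi8\big(T(r_j)-2C_1\big)\ge c\,T(r_j).$$
On the other hand, $T(r_{j+2})\le4T(r_j)$. By (13) and (14), both $\log^+\max_{B(0,r_{j+1})}|f|$ and $n(r_{j+1},a)$, for $|a|\ge1$, are at most $CT(r_j)/\ell_j$. The change of variables $a=f(z)$ gives
$$\int_{U_j}|f'/f|^2\,d\mu_0\le C\,T(r_j)^2/\ell_j^2 .$$
By the Cauchy–Schwarz inequality, $\operatorname{area}(U_j)\ge c\,\ell_j^2$. The sets $U_j$ are disjoint and $\sum_j\ell_j\ge\frac18$, so their total area is at least $c/m$. This proves (12). Since $\phi\ge\frac12$ where $v\in\Sigma$, the lemma follows for $h=0$.

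*Step 4: sampling.* By Jensen's formula, $v$ has at most $C\beta$ zeros $a_i$ in $B(0,\frac34)$. The standard estimate for the logarithmic derivative, obtained by factoring out the zeros and applying the Borel–Carathéodory inequality, gives
$$|v'/v|\le C\beta+\sum_i|z-a_i|^{-1}\qquad\text{on }B(0,\tfrac58).$$
For $z\in B(0,\frac12)$, let $\lambda(z)$ be a nearest grid point. Then
$$|\phi(z)-\phi(\lambda(z))|\le h\Big(C\beta+2\sum_i|z-a_i|^{-1}\Big).$$
Indeed, the right side is at least one if $z$ is within $2h$ of a zero. Otherwise the bound follows by integrating $|v'/v|$ along the segment from $z$ to $\lambda(z)$. Integration over $B(0,\frac12)$ now gives
$$\int_{B(0,1)}\phi\,d\mu\ge\frac c{\log\beta}-Ch\beta,$$
and it remains to take $c_0$ small. ∎

### D. Proof of Theorem 3(a)

The next lemma improves on Lemma 2 in that $\eta$ multiplies the error $E$ only. That term can then be absorbed.

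**Lemma 4.** *Given $R$ and $\eta>0$, there is $C\ge2$ with the following property. Let $d\ge2$ and $h\le1/(Cd\log d)$. Let $S,E$ be STFTs and $\Delta=(|S+E|-|S|)_+$. For every $z$ there is $c$ with $|c|\le3$ and*
$$\sup_{B(z,R)}|E-cS|\le\eta M_z(E)+C\sqrt{\log d}\;M_z^h(\Delta)+Ce^{-d}M_z(S).$$

*Proof.* Suppose that there is a counterexample with $C=j$ for every $j\ge2$, and index its data by $j$. Move $z_j$ to the origin, call the translated measure $\mu^{(j)}$, and normalize $M_0(E_j)=1$. The failure of the inequality for $c=0$, together with (9), gives $\sup_{B(0,R)}|E_j|>\eta$. It also gives the first two of the limits
$$\log d_j\int\Delta_j^2\,e^{-|\zeta|}\,d\mu^{(j)}\to0,\qquad e^{-d_j}M_0(S_j)\to0,\qquad h_jd_j\log d_j\to0, \tag{15}$$
and the third holds by assumption.

Let $P_j$ and $F_j$ be the Bargmann transforms corresponding to $E_j$ and $S_j$. Along a subsequence, $P_j\to P\not\equiv0$ locally uniformly. No such compactness is available for $F_j$. Put $\Omega=\{P\ne0\}$ and $v_j=F_j/P_j$. Wherever $E_j\neq0$,
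$$\Delta_j\ge|E_j|\,(1-2|v_j|),\qquad\Delta_j\ge|E_j|\,\big(\operatorname{Re}v_j/|v_j|\big)_+, \tag{16}$$
with the convention of Lemma 3 at the zeros of $v_j$. The first bound is the triangle inequality. The second follows from $|S+E|\ge|S|+\operatorname{Re}(E\bar S)/|S|$.

*Step 1: $v_j$ omits a ray.* Let $L\subset\Omega$ be compact. There are $\rho,\theta>0$ such that, for large $j$, $|E_j|\ge\theta$ on $B(\zeta,\rho)$ for all $\zeta\in L$. The following statements hold for large $j$, uniformly in $\zeta\in L$.

First,
$$\max_{B(\zeta,\rho/8)}|v_j|\ge\tfrac25. \tag{17}$$
Otherwise (16) would give $\Delta_j\ge\theta/5$ on a disc of fixed radius, contrary to (15). Second, $|v_j|\le e^{d_j}$ on $B(\zeta,\rho)$, by (9) and (15).

If $v_j(\zeta)\in[0,\infty)$, then Lemma 3 applies to $v_j(\zeta+\rho\,\cdot)$ with $\beta=d_j+1$. Its condition on the grid holds by the third limit in (15). With (16), it yields
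$$\int_{B(\zeta,\rho)}\Delta_j^2\,d\mu^{(j)}\ge\frac{c_0\theta^2\rho^2}{\log(d_j+1)},$$
again contrary to (15). Hence $v_j$ omits $[0,\infty)$ on $L$ for all large $j$.

*Step 2: $v_j$ is asymptotically constant.* Fix $\zeta_0\in\Omega$, and let $q_j$ be the principal square root of $-v_j/|v_j(\zeta_0)|$. On every relatively compact open subset of $\Omega$, for large $j$, it is holomorphic and has positive real part. The functions $(q_j-1)/(q_j+1)$ are then bounded by one, so a subsequence converges locally uniformly on $\Omega$.

The limit is bounded and extends across the isolated zeros of $P$, so it is constant. Since $|q_j(\zeta_0)|=1$, this constant has real part zero, and in particular differs from $\pm1$. Thus $q_j$ tends to a finite nonzero constant. With $c_j=1/v_j(\zeta_0)$, we conclude that $c_jv_j\to1$ locally uniformly on $\Omega$. By (17), $|c_j|\le3$ for large $j$.

Choose a circle $|\zeta|=R'>R$ contained in $\Omega$. On this circle, $P_j-c_jF_j=P_j(1-c_jv_j)\to0$ uniformly. The maximum principle gives $\sup_{B(0,R)}|E_j-c_jS_j|\to0$. This is a contradiction, since that quantity exceeds $\eta$. ∎

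Apply Lemma 4 to each pair $S_k,E_k$ with $\eta=1/(6R^2\sqrt{2\pi K})$. Lemma 1 with $a=3$, together with (9), gives
$$\|g-s\|\le3\operatorname{coh}_R(s)+2R^2\varepsilon+\tfrac12\|g-s\|+C\sqrt{\log d}\,\|\Delta\|_h+Ce^{-d}\|s\|,$$
where $C$ depends only on $K$ and $R$. Rearranging and using (10) proves (5). Inequality (6) follows from (3) and (5). ∎

### E. Proof of Theorem 3(b)

We construct a polynomial that is small outside a thin channel, in the spirit of the extremal example in [20]. Constants are absolute, $\delta>0$ is small, and $d\gamma=e^{-\pi|z|^2}d\mu_0$.

*Step 1: the polynomial.* Fix a smooth function $0\le\chi\le1$ with bounded gradient. We require that it equal one on $\{\operatorname{Re}\zeta\ge1,\ |\operatorname{Im}\zeta|\le2\}$ and be supported in $\{\operatorname{Re}\zeta>0,\ |\operatorname{Im}\zeta|<3\}$. On the disc $|z|<\delta^{-1/2}$, define
$$\zeta=\frac z{\delta(1+z)},\qquad\Psi(z)=\begin{cases}\chi(\zeta)\exp(e^\zeta),&\operatorname{Re}z>-\frac12,\\0,&\text{otherwise.}\end{cases}$$
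Where $\Psi\ne0$, we have $|\operatorname{Im}z|<3\delta|1+z|^2$ and $\operatorname{Re}z+|z|^2>0$. For small $\delta$, these conditions exclude the strip $-\frac12\le\operatorname{Re}z\le-\frac18$ in our disc, so $\Psi$ is smooth. The first condition also shows that $\gamma(\{\Psi\ne0\})\le C\delta$. Moreover,
$$|\Psi|\le\exp(e^{1/\delta}),\qquad\Psi(1)=\exp(e^{1/(2\delta)}).$$

Where $\nabla\chi\ne0$, either $\operatorname{Re}\zeta\le1$ or $\cos(\operatorname{Im}\zeta)\le\cos2<0$. Hence $|\exp(e^\zeta)|\le C\exp(-ce^{\operatorname{Re}\zeta})$ there. On the support of $\Psi$,
$$\frac\delta4\le\Big|\frac{dz}{d\zeta}\Big|=\delta|1+z|^2\le\delta\,(4+8\operatorname{Re}\zeta).$$
For the last inequality, use $1+z=(1-\delta\zeta)^{-1}$ when $\operatorname{Re}\zeta\le1/(2\delta)$, and $|1+z|^2\le4/\delta$ otherwise. Changing variables to $\zeta$, we obtain
$$\|\bar\partial\Psi\|_{L^\infty}\le C/\delta,\qquad\|\bar\partial\Psi\|_{L^1}\le C\delta .$$

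Let $I$ be the convolution of $\bar\partial\Psi$, extended by zero, with $1/(\pi z)$. The last two bounds give $|I|\le C$ and $\int|I|\,d\gamma\le C\delta$. The function $\Psi-I$ is holomorphic in the disc. Let $P$ be its Taylor polynomial of degree $\lceil e^{2/\delta}\rceil$ at the origin.

By Cauchy's estimates, $P$ is within $\delta$ of $\Psi-I$ on the disc of half the radius. The complement of that disc has $\gamma$-measure at most $\delta$. Since $\|z^j\|_{L^2(\gamma)}\le\sqrt{j!}$, we obtain
$$\int\min(1,|P|)\,d\gamma\le C\delta,\qquad|P(1)|\ge2,\qquad\|P\|_{L^2(\gamma)}\le\exp(e^{3/\delta}). \tag{18}$$

*Step 2: the sources.* Let $s$ and $s'$ have Bargmann transforms $(P+1,-1)$ and $(P-1,1)$. They have the same sum, and $\|s-s'\|=2\sqrt2$. We have
$$\big||P+1|-|P-1|\big|\le2\min(1,|P|).$$
By (18), the exact data of $s$ are therefore $(1,\varepsilon)$-accurate for both pairs, with $\varepsilon=C\sqrt\delta$. Both pairs have norm between $1$ and $\exp(e^{4/\delta})$. Thus $\varepsilon/\|s\|\to0$ as $\delta\to0$, and
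$$\varepsilon\sqrt{\log\log(\|s\|/\varepsilon)}\le C'. \tag{19}$$
The same holds for $s'$.

*Step 3: their coherence.* By (18), there is $z_1\in B(0,1)$ with $|P(z_1)|\le1$. For either pair, let $Y=c_1S_1+c_2S_2$. Evaluating at $z_1$ and at $1$, and using (F3), gives $|c_1|+|c_2|\le C\|Y\|_{L^2(B(0,2))}$. Therefore, for $|z|\le R-2$,
$$|c_1S_1(z)|+|c_2S_2(z)|\le|Y(z)|+2|c_2|\le C\|Y\|_{L^2(B(z,R))}.$$
If $R_0$ is large enough, then $D_R=0$ on $B(0,R-2)$. Elsewhere, (8) gives $D_R(z)\le2e^{-\pi|z|^2/2}$. Taking also $R_0\ge4$, we get for both pairs
$$6\operatorname{coh}_R\le12e^{-\pi(R-2)^2/2}\le\sqrt2-1 .$$

Any estimate computed from the common data is at distance at least $\sqrt2$ from $s$ or from $s'$. For that pair, the error is at least $6\operatorname{coh}_R+1$. By (19), the claim follows with $c=1/C'$. ∎

## References

[1] V. Leplat, N. Gillis, and A. M. S. Ang, "Blind audio source separation with minimum-volume beta-divergence NMF," *IEEE Trans. Signal Process.*, vol. 68, 2020.

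[2] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[3] K. Gröchenig, *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

[4] D. Gunawan and D. Sen, "Iterative phase estimation for the synthesis of separated sources from single-channel mixtures," *IEEE Signal Process. Lett.*, vol. 17, 2010.

[5] J. Le Roux and E. Vincent, "Consistent Wiener filtering for audio source separation," *IEEE Signal Process. Lett.*, vol. 20, 2013.

[6] P. Magron, R. Badeau, and B. David, "Model-based STFT phase recovery for audio source separation," arXiv:1608.01953, 2016.

[7] P. Magron, P.-H. Vial, T. Oberlin, and C. Févotte, "Phase recovery with Bregman divergences for audio source separation," arXiv:2010.10255, 2020.

[8] A. Deleforge and Y. Traonmilin, "Phase unmixing: Multichannel source separation with magnitude constraints," arXiv:1609.09744, 2016.

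[9] R. Alaifari and P. Grohs, "Gabor phase retrieval is severely ill-posed," *Appl. Comput. Harmon. Anal.*, vol. 50, 2021.

[10] R. Alaifari, I. Daubechies, P. Grohs, and R. Yin, "Stable phase retrieval in infinite dimensions," *Found. Comput. Math.*, vol. 19, 2019.

[11] P. Grohs and M. Rathmair, "Stable Gabor phase retrieval and spectral clustering," *Comm. Pure Appl. Math.*, vol. 72, 2019.

[12] R. Alaifari and M. Wellershoff, "Phase retrieval from sampled Gabor transform magnitudes: Counterexamples," *J. Fourier Anal. Appl.*, vol. 28, 2022.

[13] S. Bahmani and J. Romberg, "Phase retrieval meets statistical learning theory: A flexible convex relaxation," in *Proc. AISTATS*, 2017.

[14] T. Goldstein and C. Studer, "PhaseMax: Convex phase retrieval via basis pursuit," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[15] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

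[16] Ö. Yılmaz and S. Rickard, "Blind separation of speech mixtures via time-frequency masking," *IEEE Trans. Signal Process.*, vol. 52, 2004.

[17] C. Févotte and M. Kowalski, "Low-rank time-frequency synthesis," in *Advances in Neural Information Processing Systems*, 2014.

[18] K. Seip and R. Wallstén, "Density theorems for sampling and interpolation in the Bargmann–Fock space II," *J. Reine Angew. Math.*, vol. 429, 1992.

[19] S. Mallat and I. Waldspurger, "Phase retrieval for the Cauchy wavelet transform," *J. Fourier Anal. Appl.*, vol. 21, 2015.

[20] F. Nazarov, L. Polterovich, and M. Sodin, "Sign and area in nodal geometry of Laplace eigenfunctions," *Amer. J. Math.*, vol. 127, 2005.

[21] F. Nazarov and M. Sodin, "Coarse equidistribution of the argument of entire functions of finite order," *Mat. Fiz. Anal. Geom.*, vol. 11, 2004.
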